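# The Cost of Certainty: Sharp Asymptotics for Quantile Hedging in the Black–Scholes Model with Proportional Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a quantile hedging constraint whose confidence level $p$ tends to one, in the one-dimensional Black–Scholes model with a non-vanishing proportional transaction cost. At $p=1$ the hedging price is known to be the cost of a buy-and-hold strategy. We determine how this price is approached. For every non-negative Lipschitz payoff within bounded distance of a linear function, we compute the exponential decay rate of the discount on the scale of the Gaussian quantile $\Phi^{-1}(p)$. The rate is an explicit eigenvalue of a telegraph system. It is finite exactly when the relevant interval of non-concavity of the payoff is wider than the bid-ask spread. For a call that is physically settled at the holder's choice, we obtain an exact asymptotic equivalent of the discount, constant included. It does not depend on the drift. Finally, for portfolio optimization with a call benchmark, zero drift and a linear objective, we show that the value function reaches its boundary value at $p=1$ at the exact order $(\log\log\frac1{1-p})^2/\log\frac1{1-p}$.

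**Keywords:** Quantile Hedging Constraints; Transaction Costs; Super-Replication; Telegraph Process.

*AMS Subject Classification* Primary, 91G20, 93E20; Secondary, 60F10.

# 1 Introduction

We are given a cash account with zero interest rate and a stock price

$$S_t=s\exp\big((\mu-\sigma^2/2)t+\sigma W_t\big),\qquad 0\le t\le T,$$

where $W$ is a Brownian motion. For a fixed $\varepsilon>0$, shares are sold at the lower end and bought at the upper end of the spread $\mathcal I_t:=[e^{-\varepsilon}S_t,e^{\varepsilon}S_t]$. A portfolio with cash $B$ and $\vartheta$ shares *covers* a benchmark $g$ if $B_T+\vartheta_Tx\ge g(x)$ for all $x\in\mathcal I_T$. For a call, this means that the seller is solvent whether or not the holder asks for delivery. Let $\mathcal U_{y,p}$ be the set of solvent strategies that start from the cash amount $y$ and cover $g$ with probability at least $p$. With $Y$ the liquidation value, we consider

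$$v(p):=\inf\{y\ge0:\mathcal U_{y,p}\neq\emptyset\},\qquad V(y,p):=\sup_{\mathcal U_{y,p}}\mathbb E[f(Y_T)].\tag{1.1}$$

Such problems go back to Föllmer & Leukert (1999). They were turned into stochastic target and state constraint problems by Bouchard et al. (2009, 2010). For diffusion wealth dynamics without a spread, Bouveret (2018) identifies the limit of $V$ at $p=1$ with the value under the almost sure constraint, under regularity and comparison assumptions. We address the quantitative question behind this boundary condition: how much is gained by tolerating a small probability of shortfall?

For a call in the frictionless Black–Scholes model, the discount $v(1)-v(p)$ is only $(1-p)^{1+o(1)}$. With transaction costs the situation is different, because $v(1)$ is the price of one share, however small $\varepsilon$ is. This was conjectured by Davis & Clark (1994) and proved by Soner et al. (1995); see also Levental & Skorohod (1997), Cvitanić et al. (1999) and Guasoni et al. (2008). Their theorem is a main reason for considering $p<1$ at all. To our knowledge, the rate at which $v(p)$ converges to $v(1)$ was unknown.

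Set $q:=\Phi^{-1}(p)$ and $\Sigma:=\sigma\sqrt T$. We prove three results as $p\uparrow1$.

- Let $g\ge0$ be Lipschitz and within bounded distance of a linear function. Then $\log(v(1)-v(p))/(\Sigma q)$ has an explicit limit in $[-\infty,0)$. It depends only on $\varepsilon$ and on the logarithmic length of an interval on which $g$ lies below its concave envelope (Theorem 3.1).
- For $g(x)=(x-K)^+$ and any drift (Theorem 3.2),

$$e^{\varepsilon}s-v(p)\sim\Gamma(q):=2\sqrt{\frac{e^{\varepsilon}sK}{\pi\Sigma q\sinh\varepsilon}}\left(\frac{\Sigma}{4e\,q\sinh\varepsilon}\right)^{\frac{\Sigma^2}{8\cosh^2(\varepsilon/2)}}e^{-\frac12\tanh(\varepsilon/2)\,\Sigma q}.\tag{1.2}$$

- For the same $g$, with $\mu=0$, $f(y)=y$ and $y>v(1)$, the difference $V(y,p)-V(y,1)$ is of exact order $(\log q/q)^2$ (Theorem 3.3).

The convergence is thus extremely slow. For $\varepsilon=1\%$ and $\Sigma=0.2$, the last factor in (1.2) is halved only when $q$ increases by about $1400$.

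There are two main difficulties.

1. The discount is exponentially small, so the hedge and the dual price system must be exact. We build both from the reflection of $\log S$ in a narrow band, which reduces the problem to a linear first-order system.
2. The constant in (1.2) reacts to changes of order one in the variation of this band. That variation is of order $q$ and has fluctuations of order one, which the dual price system has to correct by feedback.

The closest earlier results are those of Pergamenshchikov (2003) and Nguyen & Pergamenshchikov (2017). For a quantile price built on limits of Leland-type strategies, they show that the discount exceeds every power of $1-p$. They give no bound over all strategies. Quantile hedging with costs is treated in general terms by Bouchard & Dang (2013) and Barski (2016). In the different regime $\varepsilon\to0$, Barles & Soner (1998) bound the probability of missing the hedge, and Bouchard et al. (2016) expand the price under a concave expected loss constraint.

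Several of our tools have precedents. Hedging on a prediction set with a running budget is due to Mykland (2000), and was combined with small costs by Fukasawa (2011). Our hedge is a continuous analogue of the binomial replication of Boyle & Vorst (1992). The variation of the band is essentially the truncated variation studied by Łochowski & Miłoś (2013). For telegraph processes we refer to Kac (1974) and Ratanov (2007). Consistent price systems come from Jouini & Kallal (1995), and Gerhold et al. (2013) construct one from a doubly reflected diffusion for a utility problem.

Section 2 states the problem and reduces it to the telegraph system. Section 3 proves the three results. The appendices contain two technical proofs.

**Notations.** The standard normal distribution function is $\Phi$. We use $e^{-q^2/2}/(Cq)\le1-p\le e^{-q^2/2}$ for large $q$. The generic constant $C>0$ never depends on $q$. For $a>0$ we set

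$$r(a):=\frac1{2\sinh a},\qquad\gamma(a):=\frac12\tanh\frac a2,$$

and we write $r:=r(\varepsilon)$ and $\gamma:=\gamma(\varepsilon)$. Note that $r+\gamma=\frac12\coth\varepsilon$ and $\gamma'(\varepsilon)=2r\gamma$. Finally, $\mathbb E[\xi;A]:=\mathbb E[\xi\mathbf 1_A]$.

# 2 Problem Statement and Problem Reduction

## 2.1 Problem statement

We work with the augmented filtration of $W$. A strategy is a difference $\vartheta=\vartheta^+-\vartheta^-$ of adapted, non-decreasing, right-continuous processes with $\vartheta^\pm_{0-}=0$. Its cash position and liquidation value are

$$B_t:=y-\int_{[0,t]}e^{\varepsilon}S\,d\vartheta^++\int_{[0,t]}e^{-\varepsilon}S\,d\vartheta^-,\qquad Y_t:=\min_{x\in\mathcal I_t}(B_t+\vartheta_tx).$$

Its shortfall event is

$$\mathcal N:=\{B_T+\vartheta_Tx<g(x)\text{ for some }x\in\mathcal I_T\}.$$

The strategy belongs to $\mathcal U_{y,p}$ if $Y\ge0$ on $[0,T]$ and $\mathbb P[\mathcal N]\le1-p$. Setting up a position $(B_0,\vartheta_0)$ requires the capital $\max_{x\in\mathcal I_0}(B_0+\vartheta_0x)$. Other settlement rules are treated in Remarks 3.1 and 3.2.

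**Standing Assumption** The function $g:(0,\infty)\to[0,\infty)$ is Lipschitz, and $g(x)-\lambda x$ is bounded for some $\lambda\ge0$.

The concave envelope $\hat g$ of $g$ is non-negative, hence non-decreasing. The assumption gives

$$0\le\hat g(x)-g(x)\le C(x\wedge1)\le C\sqrt x.\tag{2.1}$$

Holding a tangent to $\hat g$ at $e^\varepsilon s$ shows that $v(p)\le v(1)\le\bar v:=\hat g(e^{\varepsilon}s)$.

By a linear time change we take $\sigma=1$ in the rest of this section and in all proofs, so that $\Sigma=\sqrt T$. We write $X:=\log S$ and $m:=\mu-\frac12$. We denote by $\mathbb P^0\sim\mathbb P$ the measure under which $X$ is a Brownian motion. The density process of $\mathbb P$ with respect to $\mathbb P^0$ is $e^{m(X_t-X_0)-m^2t/2}$.

A *price system* is a pair $(\mathbb Q,\tilde S)$, where $\mathbb Q\sim\mathbb P$ and $\tilde S$ is a continuous $\mathbb Q$-martingale with $\tilde S_t\in\mathcal I_t$ for all $t$.

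**Lemma 2.1.** *(1) If $(\mathbb Q,\tilde S)$ is a price system and $Y\ge0$, then $B+\vartheta\tilde S$ is a non-negative $\mathbb Q$-supermartingale with initial value at most $y$.*

*(2) Suppose that $W$ has a drift bounded by $b>0$ under $\mathbb Q\sim\mathbb P$. If $\mathbb P[A]\le e^{-w^2/2}$ with $w>b\sqrt T$, then $\mathbb Q[A]\le e^{-(w-b\sqrt T)^2/2}$.*

**Proof.** Integration by parts gives $d(B+\vartheta\tilde S)\le\vartheta_-\,d\tilde S$, and $B+\vartheta\tilde S\ge Y\ge0$. This proves (1). Hölder's inequality gives $\mathbb Q[A]\le\mathbb P[A]^{1-1/\alpha}e^{(\alpha-1)b^2T/2}$ for $\alpha>1$. Taking $\alpha=w/(b\sqrt T)$ proves (2). $\square$

## 2.2 Problem reduction

Fix $c>0$ and $z_0\in[-c,c]$. The Skorokhod problem on $[-c,c]$ has a unique continuous adapted solution (see Kruk et al. (2007)):

$$z=X-L\in[-c,c],\qquad L=X_0-z_0+L^+-L^-.$$

Here $L^\pm$ are non-decreasing, start from $0$, and increase only when $z=\pm c$. We call $U:=L^++L^-$ the *variation of the band* and set

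$$\tau_u:=\inf\{t:U_t\ge u\},\qquad a:=\varepsilon+c,$$

with $\inf\emptyset=\infty$. We have $\mathcal I_t\subset[e^{L_t-a},e^{L_t+a}]$. The ask price equals $e^{L+a}$ when $L$ increases, and the bid price equals $e^{L-a}$ when $L$ decreases. Moreover $|z_{\tau_u}|=c$ when $u>0$ and $\tau_u\le T$.

For $\nu>0$ and $\phi\in\mathbb R$, let $\mathcal M^{\nu,\phi}$ be the stochastic exponential of $\int\nu\tanh(\nu z+\phi)\,dX$. It is a $\mathbb P^0$-martingale. Itô's formula for $\log\cosh(\nu z+\phi)$ gives

$$\mathcal M^{\nu,\phi}_t=\frac{\cosh(\nu z_t+\phi)}{\cosh(\nu z_0+\phi)}\exp\Big(\nu\tanh(\nu c+\phi)L_t^++\nu\tanh(\nu c-\phi)L_t^--\frac{\nu^2t}2\Big).\tag{2.2}$$

Taking $\phi=0$, we obtain for every stopping time $\rho\le T$,

$$\mathbb E^0\big[\exp\big(\nu\tanh(\nu c)U_\rho-\nu^2\rho/2\big)\big]\le\cosh(\nu c).\tag{2.3}$$

A *solution* is a pair $F=(F^+,F^-)$ of $C^1$ functions of $(u,l)\in[0,\infty)\times\mathbb R$ such that

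$$\partial_uF^\pm=\pm\partial_lF^\pm+r(a)e^{\pm a}(F^\mp-F^\pm).\tag{2.4}$$

We denote by $F[u,l]$ the affine function of $x$ that equals $F^\pm(u,l)$ at $x=e^{l\pm a}$.

**Proposition 2.1.** *Let $F$ be a solution and $\ell>0$. Define $(B,\vartheta)$ up to $\tau_\ell\wedge T$ by $B_t+\vartheta_tx=F[\ell-U_t,L_t](x)$ for all $x$. Then*

$$d\vartheta=\alpha^+dL^+-\alpha^-dL^-,\qquad dB=-e^{L+a}\alpha^+dL^++e^{L-a}\alpha^-dL^-,\qquad\alpha^\pm:=\frac{\partial_uF^\mp}{e^L\sinh a}.\tag{2.5}$$

*In particular, $(B,\vartheta)$ is self-financing if $\partial_uF^\pm\ge0$ along the path. The same holds when $L$ is replaced by its projection $\bar L$ on a compact interval and $U$ by the variation of $\bar L$.*

**Proof.** We have $\vartheta=r(a)e^{-L}(F^+-F^-)$. Hence (2.4) reads $\partial_lF^\pm=e^{L\pm a}\vartheta\pm\partial_uF^\pm$ along the path, and

$$dF^\pm=e^{L\pm a}\vartheta\,dL-2\partial_uF^\pm\,dL^\mp.$$

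Since $F^\pm=B+\vartheta e^{L\pm a}$, this means $dB+e^{L\pm a}d\vartheta=-2\partial_uF^\pm dL^\mp$. Solving these two equations gives (2.5). If $\alpha^\pm\ge0$, then (2.5) buys at the ask and sells at the bid. The last claim follows because $d\bar L^\pm$ is the restriction of $dL^\pm$ to the times at which $L$ is interior to the interval. $\square$

We shall use three families of solutions.

**(a)** If $\mathcal A$ is affine, then $F^\pm=\mathcal A(e^{l\pm a})$ is a solution.

**(b)** Let $\iota$ be the Markov chain on $\{-1,1\}$ that leaves $\pm1$ at rate $r(a)e^{\pm a}$. When $\iota_0=\pm1$, set

$$M_u^\pm:=\exp\Big(\int_0^u\iota_w\,dw+a(\iota_u-\iota_0)\Big).$$

The system (2.4) is the backward equation of $(l+\int\iota,\iota)$. Thus $F^\pm(u,l)=\mathbb E[\varphi(e^{l\pm a}M_u^\pm)]$ is a solution for every smooth $\varphi$. By (a), $M^\pm$ is a martingale.

**(c)** The substitution $F^\pm=e^{-\gamma(a)u+(l\pm a)/2}G^\pm$ turns (2.4) into the telegraph system

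$$\partial_uG^\pm=\pm\partial_lG^\pm+r(a)(G^\mp-G^\pm),$$

which is solved by $G^\pm\equiv1$.

To obtain eigenfunctions, let $2a<D<\infty$ and $d:=D-2a$. Let $\omega$ be the unique point of $[0,\pi)\cup i(0,\infty)$ that solves the first equation below, and define $\gamma(a,D)$ by the second:

$$\frac\omega{\sin\omega}=\frac{D-2a}{2\sinh a},\qquad\gamma(a,D):=\frac{\cosh a+\cos\omega}{2\sinh a}.\tag{2.6}$$

We also set $\gamma(a,\infty):=\gamma(a)$, and $\gamma(a,D):=\infty$ for $D\le2a$. This function is continuous on $\{2a<D\le\infty\}$.

Let $\chi(w):=\sin(\omega w/d)/\sin\omega$, read as $w/d$ if $\omega=0$. It vanishes at $0$, is positive on $(0,d]$, and satisfies $\chi'(w)=r(a)(\chi(d-w)+\chi(w)\cos\omega)$. Consequently, whenever $l_+-l_-=d$, the pair

$$E^\pm(u,l):=e^{-\gamma(a,D)u+(l\pm a)/2}\,\chi\big(\pm(l_\pm-l)\big)\tag{2.7}$$

is a solution. We call it the *eigensolution of the interval* $[e^{l_--a},e^{l_++a}]$, whose logarithmic length is $D$.

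The next result provides the matching price systems. It is proved in Appendix A.

**Proposition 2.2.** *For all large $\nu$ there are $c=c(\nu)>0$, $\phi>0$ and $k$, continuous in $\nu$, with*

$$c=\frac{\log(4\nu\sinh\varepsilon)}{2\nu}+O\Big(\frac{\log\nu}{\nu^2}\Big),\qquad k=\nu-r-\gamma+O\Big(\frac{\log\nu}\nu\Big),\tag{2.8}$$

*for which the following holds. Take $z_0\in\{-c,c\}$ and set*

$$d\mathbb Q:=\mathcal M_T^{\nu,-\phi}d\mathbb P^0,\qquad d\mathbb Q^*:=\mathcal M_T^{\nu,\phi}d\mathbb P^0,\qquad\tilde S:=e^L\frac{\cosh(\nu z+\phi)}{\cosh(\nu z-\phi)}.$$

*(1) The pair $(\mathbb Q,\tilde S)$ is a price system and $d\mathbb Q^*/d\mathbb Q=\tilde S_T/\tilde S_0$. When $z=\pm c$, we have $\tilde S=e^{L\pm a}=e^{\pm\varepsilon}S$. The drift of $X$ is bounded by $\nu$ under both measures, and*

$$\log\mathcal M_t^{\nu,\phi}\le kU_t-\nu^2t/2+(X_t-X_0)/2+C.\tag{2.9}$$

*(2) For every solution $F$, the process $F[\ell-U_t,L_t](\tilde S_t)$ is a $\mathbb Q$-martingale up to $\tau_\ell\wedge T$. In particular, let $F^\pm\ge0$, let $\rho\le\tau_\ell\wedge T$ be a stopping time, and let $\varsigma$ denote the sign of $z$. Then*

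$$\mathbb E^{\mathbb Q}[F^{\varsigma_\rho}(0,L_\rho);U_\rho=\ell]\le F^{\varsigma_0}(\ell,L_0),\qquad\mathbb E^{\mathbb Q}\big[\tilde S_\rho^{1/2};U_\rho=\ell\big]\le\tilde S_0^{1/2}e^{-\gamma(a)\ell}.\tag{2.10}$$

*(3) For such $\rho$ and $\log\nu\le|\zeta|\le\sqrt\nu$,*

$$\mathbb E^{\mathbb Q}\big[(\tilde S_\rho/\tilde S_0)^{1/2}e^{\gamma U_\rho+\zeta(U_\rho-\nu\rho)}\big]\le C\sqrt\nu\,e^{C\zeta^2\ell/\nu}.\tag{2.11}$$

*For $\eta\in(0,1)$ and $\nu\ge\nu_0(\eta)$,*

$$\mathbb E^{\mathbb Q}\big[(\tilde S_T/\tilde S_0)^{1/2};U_T<(1-\eta)\nu T\big]\le C\nu^{(1-\eta\nu T)/2}.\tag{2.12}$$

*The constants are independent of $(s,T,\ell)$ and locally uniform in $\varepsilon$. The construction may also be started at a stopping time $\tau$, with a bounded $\mathcal F_\tau$-measurable $\nu$ and an $\mathcal F_\tau$-measurable sign. The statements then hold conditionally on $\mathcal F_\tau$.*

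# 3 Characterization of the Value Functions near $p=1$

### Discussion

We begin with an informal description. By (2.3), the event $\{U_T\ge\ell\}$ has probability at most about $e^{-\ell^2/(2\Sigma^2)}$. The hedger may therefore ignore the paths with $U_T>\Sigma q$, and Proposition 2.1 gives an exact hedge on the others. Conversely, Proposition 2.2 produces a variation of about $\Sigma q$ with a density of about $1/(1-p)$, so these paths cannot be ignored. The discount should thus behave like a solution of (2.4) at the large "time" $u=\Sigma q$.

## 3.1 Characterization of the rate for a general payoff

Let $J$ be the interval of maximizers of $\hat g$ on $\mathcal I_0$. It contains $e^\varepsilon s$. If $g=\hat g$ somewhere on $J$, we set $D:=0$. Otherwise we let $I=(x_-,x_+)$ be the component of $\{g<\hat g\}$ that contains $J$, and we set

$$D:=\log(x_+/x_-)\in(0,\infty].$$

On $I$, the envelope coincides with an affine function $\mathcal A$, and $\mathcal A\ge g$ everywhere. Either $\mathcal A$ has positive slope and $J=\{e^\varepsilon s\}$, or $\mathcal A$ is constant and $J=\mathcal I_0$.

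**Theorem 3.1** (Main Result: the rate for $v$). *We have $v(1)=\hat g(e^\varepsilon s)$ and, with $\log0:=-\infty$,*

$$\lim_{p\uparrow1}\frac{\log(v(1)-v(p))}{\Sigma\,\Phi^{-1}(p)}=-\gamma(\varepsilon,D).$$

*The limit is finite if and only if $D>2\varepsilon$. For calls, puts and straddles it equals $-\frac12\tanh(\varepsilon/2)$.*

**Proof.** Fix $\eta\in(0,1)$.

**Step 1.** We construct a hedge when $D>2\varepsilon$. Fix a small $c>0$ and take $z_0=0$. Choose a compact interval $I'\subset I$ of logarithmic length $D'>2a$, with $J$ in its interior. Let $E$ be its eigensolution and $\bar L$ the projection of $L$ on $[l_-,l_+]$. Choose $\kappa>0$ such that $\kappa E^\pm(0,\cdot)\le\min_{I'}(\mathcal A-g)$ on $[l_-,l_+]$. The solution

$$F^\pm:=\mathcal A(e^{l\pm a})-\kappa E^\pm$$

is non-decreasing in $u$ for $l\in[l_-,l_+]$. We follow the strategy of Proposition 2.1 along $\bar L$, with $\ell:=(1+\eta)q\sqrt T$, and liquidate at $\tau_\ell$.

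Before liquidation, $B_t+\vartheta_tx\ge g(x)\ge0$ for all $x\in\mathcal I_t$. For $x\in[e^{\bar L_t-a},e^{\bar L_t+a}]\subset I'$, this follows from the choice of $\kappa$. If $x>e^{\bar L_t+a}$, then $\bar L_t=l_+$. There $E^+=0\le E^-$, so $E[u,l_+](x)\le0$ and the portfolio is worth at least $\mathcal A(x)$. The case $x<e^{\bar L_t-a}$ is symmetric.

Thus $\mathcal N\subset\{\tau_\ell\le T\}$. Since $|X_{\tau_\ell}-X_0|\le\ell+2c$, inequality (2.3) with $\nu=\ell/T$ gives

$$\mathbb P[\mathcal N]\le e^{-\ell^2/(2T)+C\ell}\le1-p$$

for large $q$.

The set $J$ lies in $[e^{\bar L_0-a},e^{\bar L_0+a}]$. On this interval $E[0,\bar L_0]$ is positive, except possibly at an endpoint of $I'$. It is therefore positive on $J$. For large $\ell$, the maximum of $F[\ell,\bar L_0]$ on $\mathcal I_0$ is attained in $J$. The initial capital is thus at most $\bar v-e^{-\gamma(a,D')\ell}/C$. Letting $\eta\downarrow0$, $c\downarrow0$ and $D'\uparrow D$, we obtain

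$$\liminf_{p\uparrow1}\frac{\log(\bar v-v(p))}{q\sqrt T}\ge-\gamma(\varepsilon,D).$$

**Step 2.** We now fix any strategy in $\mathcal U_{y,p}$ and set $\varrho:=e^{-q^{3/2}}$. Let $\tau\le T$ be a stopping time, and let $\xi$ be $\mathcal F_\tau$-measurable with $|\log(\xi/S_\tau)|\le\varepsilon-\varrho$. We claim that

$$A:=\{B_\tau+\vartheta_\tau\xi<g(\xi)\}\quad\text{satisfies}\quad\mathbb P[A]\le C(1-p)/\varrho.\tag{3.1}$$

Consider the event that $\xi\in\mathcal I_t$ for all $t\in[\tau,T]$. Optional stopping of the $\mathbb P^0$-martingale

$$e^{\pi^2t/(8\varepsilon^2)}\cos\big(\pi(X_t-\log\xi)/(2\varepsilon)\big),\qquad t\ge\tau,$$

shows that its conditional $\mathbb P^0$-probability is at least $\varrho/C$. The same holds under $\mathbb P$, because $|X_T-X_\tau|\le2\varepsilon$ on this event. Also on this event, $B_t+\vartheta_t\xi$ is non-increasing after $\tau$. Its intersection with $A$ is therefore contained in $\mathcal N$, which proves (3.1).

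If $D=0$, take $\tau=0$ and $\xi$ within $C\varrho$ of a contact point in $J$. For large $q$, (3.1) forces $y\ge g(\xi)\ge\bar v-C\varrho$. This settles the case $D=0$.

**Step 3.** Let $D>0$. We apply Proposition 2.2 with the cost $\varepsilon-\varrho$, with $z_0=c$, and with $\nu:=(1-\eta)q/\sqrt T$. Then $a=\varepsilon-\varrho+c$ tends to $\varepsilon$. For large $q$ we have $a>\varepsilon$ and $\tilde S_0\in I$.

Let $\tau$ be the minimum of $T$ and the exit time of $\tilde S$ from $I$, and take $\xi:=\tilde S_\tau$. By (3.1) and Lemma 2.1 (2), both $\mathbb Q[A]$ and $\mathbb Q^*[A]$ are at most $e^{-\eta^2q^2/4}$. As $g(x)\le C(1+x)$, Lemma 2.1 (1) yields

$$y\ge\mathbb E^{\mathbb Q}[g(\tilde S_\tau)]-Ce^{-\eta^2q^2/4}.$$

Moreover $\mathbb E^{\mathbb Q}[\mathcal A(\tilde S_\tau)]\ge\bar v-C\varrho$, and $\mathcal A=g$ at any point of exit. Put $\ell:=(1-\eta)\nu T$. By (2.1) and the supermartingale property of $\tilde S^{1/2}$,

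$$\bar v-y\le C\varrho+C\,\mathbb E^{\mathbb Q}\big[\tilde S_T^{1/2};U_T<\ell\big]+C\,\mathbb E^{\mathbb Q}\big[\tilde S_{\tau_\ell}^{1/2};\tau_\ell\le\tau\big].\tag{3.2}$$

By (2.12), the first two terms decay faster than any exponential in $q$. If $D=\infty$, the last term is at most $Ce^{-\gamma(a)\ell}$ by (2.10).

Suppose $D<\infty$. Up to $\tau$, the process $L$ increases only when $L+a\le\log x_+$, and decreases only when $L-a\ge\log x_-$. Since $e^{L_0+a}\in I$, it follows that

$$L_t\in[\log x_-+a,\ \log x_+-a]\quad\text{for }\tau_{2a}\le t\le\tau.\tag{3.3}$$

If $D\le2\varepsilon$, this interval is empty and the last term in (3.2) vanishes.

Otherwise, let $E$ be the eigensolution of an interval of logarithmic length $D'$ whose interior contains $[x_-,x_+]$. For $l$ in the interval (3.3), the functions $e^{\gamma(a,D')u}E^\pm(u,l)$ lie between two positive constants. We apply Proposition 2.2 (2) between $\tau_{2a}$ and $\tau\wedge\tau_\ell$, on $\{\tau_{2a}\le\tau\}$, and get

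$$\mathbb Q[\tau_\ell\le\tau]\le Ce^{-\gamma(a,D')\ell}.$$

On this event $\tilde S_{\tau_\ell}\le x_+$, so the same bound holds for the last term in (3.2).

Letting $\eta\downarrow0$ and $D'\downarrow D$ gives the matching upper bound in all cases. In particular $v(p)\to\bar v$, and so $v(1)=\bar v$. $\square$

**Remark 3.1.** The theorem also holds for the cash constraint $\mathbb P[Y_T\ge g(S_T)]\ge p$, with $g$ replaced by $\bar g(x):=\max_{|w|\le\varepsilon}g(xe^w)$. Indeed, covering $\bar g$ implies $Y_T\ge g(S_T)$, so Step 1 applies.

For the converse, run Step 3 with the horizon $(1-\eta)T$, and take $A:=\{B_\tau+\vartheta_\tau\xi<\bar g(\xi)-C\varrho\xi\}$. For times in $[\eta T,T]$, the Dirichlet heat kernel of $[-\varepsilon,\varepsilon]$ is at least a constant times the product of the two distances to the boundary. Hence, with conditional probability at least $\varrho^3/C$, the process $X-\log\xi$ stays in $[-\varepsilon,\varepsilon]$ and ends within $\varrho$ of a maximizing $w$. On $A$ this causes a shortfall. So (3.1) holds with $\varrho^3$ in place of $\varrho$, which suffices.

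## 3.2 Characterization of $v$ for a call

From now on $g(x)=(x-K)^+=x-x\wedge K$. With $M^\pm$ as in (b), define

$$H_a^\pm(u,x):=\mathbb E[(xM_u^\pm)\wedge K].$$

The following lemma is proved in Appendix B.

**Lemma 3.1.** *(1) We have $H_a^\pm(u,x)\le\sqrt{Kx}\,e^{-\gamma(a)u}$. For fixed $x$, as $u\to\infty$ and $a\to\varepsilon$,*

$$H_a^+(u,x)\sim2\sqrt{\frac{Kx}{\pi u\sinh\varepsilon}}\,e^{-\gamma(a)u}.$$

*(2) If $a,a'\in[\varepsilon,\varepsilon+1]$, $u\ge1$ and $|a'-a|u\le1$, then for all $x>0$,*

$$|H_{a'}^\pm(u,x)-H_a^\pm(u,x)|\le C\sqrt x\,e^{-\gamma(a)u}|a'-a|u.$$

**Theorem 3.2** (Main Result: exact asymptotics for a call). *For every $\varepsilon,\sigma,T,s,K>0$ and $\mu\in\mathbb R$, with $\Gamma$ defined in (1.2),*

$$\lim_{p\uparrow1}\frac{e^\varepsilon s-v(p)}{\Gamma(\Phi^{-1}(p))}=1.$$

**Proof.** We start with a computation. Let $\nu=q/\sqrt T+O(1)$, $a=\varepsilon+c(\nu)$ and $\ell=q\sqrt T+rT+\theta$, with $\theta$ fixed. From (2.8) and $\gamma'(\varepsilon)=2r\gamma$,

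$$\gamma(a)\ell=\gamma q\sqrt T+r\gamma T\log\frac{4e\,q\sinh\varepsilon}{\sqrt T}+\gamma\theta+o(1).$$

Since $r\gamma=1/(8\cosh^2(\varepsilon/2))$, Lemma 3.1 gives

$$H_a^+(\ell,e^\varepsilon s)\sim e^{-\gamma\theta}\,\Gamma(q).\tag{3.4}$$

Now fix $\eta\in(0,1)$.

**Step 1.** We construct the hedge. Take

$$\nu=q/\sqrt T,\qquad c=c(\nu),\qquad z_0=c,\qquad\ell=q\sqrt T+rT+\eta.$$

Let $\varphi\ge g$ be smooth, convex and equal to $g$ outside $[K/e,eK]$. Let $F$ be the corresponding solution in (b). By Jensen's inequality, $F^\pm$ is non-decreasing in $u$ and $F^\pm\ge g(e^{l\pm a})$. By convexity, the strategy of Proposition 2.1 dominates $g$ on $\mathcal I_t$ up to $\tau_\ell$.

After $\tau_\ell$, we keep the position until

$$\rho:=\inf\{t\ge\tau_\ell:|X_t-\log K|\le2a+1\},$$

and then liquidate. If $\rho>\tau_\ell$, the position held is $(0,0)$ or $(-K,1)$, and it equals $g$ on the spread until $\rho$. The strategy is thus solvent and $\mathcal N\subset\{\rho\le T\}$. On this event $X_\rho$ is bounded, so $\mathbb P[\mathcal N]\le C\,\mathbb P^0[\tau_\ell\le T]$.

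By (2.8), $\nu\tanh(\nu c)=\nu-r+O(\log\nu/\nu)$. Hence (2.3) gives, for large $q$,

$$\log\mathbb P[\mathcal N]\le-(\nu-r)\ell+\frac{\nu^2T}2+C\log q\le-\frac{q^2}2-\eta\nu+C\log q\le\log(1-p).$$

For large $q$ and $\varphi$ uniformly close to $g$, the initial holding is close to one share. The initial capital is then $F^+(\ell,L_0)$. Letting $\varphi\to g$ gives $v(p)\le e^\varepsilon s-H_a^+(\ell,e^\varepsilon s)$. By (3.4), the lower limit of the ratio in the theorem is at least $e^{-\gamma\eta}$.

**Step 2.** We construct a price system in two stages. The second stage corrects the fluctuation of the first. Set

$$n:=q^{1/20},\quad h:=n^{-6},\quad\nu:=\frac q{\sqrt T}+r-\eta,\quad\ell:=\nu T-\eta,\quad\Lambda:=\frac{\nu^2T}2-(r+\gamma)\ell.$$

The first stage is the construction of Proposition 2.2 with $\nu_1:=\nu$ and $z_0=c(\nu)$. It runs until its variation equals $\ell-\nu h$. If this happens at time $t$, we let $\bar\Delta$ be the projection of $\ell-\nu h-\nu t$ on $[-n^2,n^2]$. We then restart the construction with

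$$\nu_2:=\nu-\bar\Delta/h,$$

placing $z$ at the same end of the new band. Thus $\tilde S$ is continuous at the switch, and $|\nu_2-\nu|\le n^8$.

Let $U$ now denote the sum of the variations of the two stages. Let $Z^*$ be the density process of $\mathbb Q^*$ with respect to $\mathbb P$. We stop at

$$\rho:=\inf\{t:U_t=\ell\text{ or }Z_t^*\ge e^\Lambda\}\wedge T.$$

After $\rho$ we freeze $\tilde S/S$, and give $X$ the drift $-\frac12$ under $\mathbb Q$ and $+\frac12$ under $\mathbb Q^*$. This defines a price system with $\tilde S_0=e^\varepsilon s$ and $d\mathbb Q^*/d\mathbb Q=\tilde S_T/\tilde S_0$. For any strategy in $\mathcal U_{y,p}$, Lemma 2.1 (1) and concavity give

$$e^\varepsilon s-y\le\mathbb E^{\mathbb Q}[\tilde S_T\wedge K]+\tilde S_0\mathbb Q^*[\mathcal N]\le\mathbb E^{\mathbb Q}[\tilde S_\rho\wedge K]+\tilde S_0\mathbb Q^*[\mathcal N].\tag{3.5}$$

We have $Z_\rho^*\le e^\Lambda$, and $\log(Z_T^*/Z_\rho^*)$ has Gaussian tails under $\mathbb Q^*$, uniformly in $q$. Moreover $\Lambda-q^2/2=-(\gamma+\eta)q\sqrt T+O(1)$. Therefore

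$$\mathbb Q^*[\mathcal N]\le e^{\Lambda+q^{3/4}}(1-p)+Ce^{-q^{3/2}/C}=o(\Gamma(q)).\tag{3.6}$$

**Step 3.** Put $R:=\ell-U_\rho$. We show that

$$\mathbb E^{\mathbb Q}[\tilde S_\rho\wedge K;R>0]=o(\Gamma(q)).\tag{3.7}$$

Let $t_i$ and $u_i$ be the time and the variation spent in stage $i$ before $\rho$. If the second stage has not begun, we take $t_2=u_2=\bar\Delta=0$. Set

$$\Delta_i:=u_i-\nu_it_i,\qquad\Xi:=n|\Delta_1|+n^3|\Delta_2|,\qquad\Delta:=U_\rho-\nu\rho=\Delta_1+\Delta_2-\bar\Delta\,t_2/h.$$

Apply (2.11) conditionally to the second stage, with $\zeta=\pm n^3$ and variation at most $\nu h$. Then apply it to the first stage, with $\zeta=\pm n$. This gives

$$\mathbb E^{\mathbb Q}\big[\tilde S_\rho^{1/2}e^{\gamma U_\rho+\Xi}\big]\le e^{Cn^2}.\tag{3.8}$$

We next bound $R$ pathwise. We have the identity

$$\sum_{i=1}^2\Big(\nu_iu_i-\frac{\nu_i^2t_i}2\Big)=\frac\nu2(U_\rho+\Delta)+(\nu_2-\nu)\Delta_2+\frac12(\nu_2-\nu)^2t_2.$$

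Together with (2.8) and (2.9), it yields

$$\log Z_\rho^*\le\frac\nu2(U_\rho+\Delta)-(r+\gamma)U_\rho+C\big(n^8|\Delta_2|+n^{16}+|X_\rho-X_0|\big).$$

On $\{R>0\}$ there are two cases. If $\rho=T$, then $R=-\Delta-\eta$. Otherwise $\log Z_\rho^*=\Lambda=\frac\nu2(\ell+\eta)-(r+\gamma)\ell$. In both cases, for large $q$,

$$0<\frac R2\le|\Delta|-\eta+\frac Cq\big(n^8|\Delta_2|+n^{16}+|X_\rho-X_0|\big).\tag{3.9}$$

Now $\nu_2t_2\le\nu h+|\Delta_2|$, the quantity $\nu h$ is of order $n^{14}$, and $|X_\rho-X_0|\le Cq$. Hence (3.9) implies

$$R\le C(n^2+|\Delta_1|+|\Delta_2|).\tag{3.10}$$

We claim that, for large $q$,

$$\Xi+|X_\rho-X_0|\ge\eta n^3/2\quad\text{on }\{R>0\}.\tag{3.11}$$

Suppose that this fails. Then $|\Delta_1|<n^2$, $|\Delta_2|<\eta/2$ and $|X_\rho-X_0|<n^3$. By (3.10), $R\le Cn^2<\nu h$. So the second stage has begun, and $\bar\Delta=\Delta_1$. From $\nu_2t_2=\nu h-R-\Delta_2$ we get $t_2/h=1+O(n^{-12})$. Thus $|\Delta|\le\eta/2+O(n^{-10})$, which contradicts (3.9).

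Finally,

$$\tilde S_\rho\wedge K=(K\tilde S_\rho)^{1/2}e^{-|\log(\tilde S_\rho/K)|/2}\le C\tilde S_\rho^{1/2}e^{-|X_\rho-X_0|/2},$$

and $\gamma R\le Cn^2+\Xi/2$ by (3.10). With (3.11), we obtain on $\{R>0\}$,

$$\tilde S_\rho\wedge K\le\tilde S_\rho^{1/2}e^{\gamma U_\rho+\Xi}\exp\big(-\gamma\ell+Cn^2-\eta n^3/4\big).$$

Since $\Gamma(q)e^{\gamma\ell}$ is bounded below by a power of $q$, (3.8) proves (3.7).

**Step 4.** It remains to treat $\{R=0\}$. Write $a_i:=\varepsilon+c(\nu_i)$. By uniform approximation of $x\wedge K$, (2.10) applies to $F^\pm(u,l)=H_a^\pm(u_0+u,e^{l\pm a})$ for any $u_0\ge0$. Applying it to the second stage gives

$$\mathbb E^{\mathbb Q}[\tilde S_\rho\wedge K;R=0]\le\mathbb E^{\mathbb Q}\big[H_{a_2}^{\varsigma_{t_1}}(\nu h,\tilde S_{t_1});u_1=\ell-\nu h\big].$$

By (2.8), $|a_2-a_1|\nu h\le Cn^2\log q/q=o(q^{-1/2})$. We replace $a_2$ by $a_1$ using Lemma 3.1 (2), and apply both inequalities in (2.10) to the first stage. The right-hand side is then at most

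$$H_{a_1}^+(\ell,e^\varepsilon s)+o(q^{-1/2})e^{-\gamma(a_1)\ell}\sim e^{\gamma\eta(T+1)}\,\Gamma(q),$$

by Lemma 3.1 (1) and (3.4). In view of (3.5)–(3.7), the upper limit of the ratio in the theorem is at most $e^{\gamma\eta(T+1)}$. We conclude by letting $\eta\downarrow0$. $\square$

**Remark 3.2.** Suppose instead that the share is delivered exactly on $\{S_T>K\}$, as in Soner et al. (1995). This requirement is weaker, so Step 1 still applies. In (3.5), the variable $\tilde S_T\wedge K$ is replaced by

$$\tilde S_T-(\tilde S_T-K)\mathbf 1_{\{S_T>K\}}\le e^\varepsilon(\tilde S_T\wedge K).$$

Under this rule, all limit points of the ratio in Theorem 3.2 therefore lie in $[1,e^\varepsilon]$.

## 3.3 Characterization of $V$

At time $t$, the discount is governed by $\sigma\sqrt{T-t}\,q$, and it is no longer small near maturity. For this reason $V$ can converge much more slowly than $v$.

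**Theorem 3.3** (Main Result: the rate for $V$). *Let $g(x)=(x-K)^+$, $\mu=0$, $f(y)=y$ and $y>e^\varepsilon s$. Then*

$$V(y,1)=y-(1-e^{-2\varepsilon})\,y\,\mathbb P\Big[\max_{[0,T]}S\ge e^{-\varepsilon}y\Big],$$

*and there is $C>0$ such that, for $p$ close to $1$,*

$$\frac1C\Big(\frac{\log q}q\Big)^2\le V(y,p)-V(y,1)\le C\Big(\frac{\log q}q\Big)^2.$$

**Proof.** For $x\ge1$, set $\Pi(t,x):=x\,\mathbb P[\max_{[0,t]}S\ge xs]$. Under the measure with density process $S/s$, this is the probability that the martingale $xs/S$ reaches $1$ by time $t$. Hence, for $x>1$ and $t>0$,

$$\Pi_x\le0,\qquad\tfrac12x^2\Pi_{xx}=\Pi_t>0.$$

In particular $\Pi(t,\cdot)$ is convex and $\Pi(t,1)=1$, so that

$$\Pi-(x-1)\Pi_x\le1.\tag{3.12}$$

Put $\bar s:=e^{-\varepsilon}y$ and $\Psi(t):=y-2s\sinh\varepsilon\;\Pi(t,\bar s/s)$. Then $\Psi$ is $C^1$ near $T$, with $\Psi'(T)<0$.

If a strategy only buys one share, and possibly sells it later, then $\mathbb E[Y_T]$ equals $y$ minus $2\sinh\varepsilon$ times the expectation of $S$ at the purchase, on the event that a purchase occurs. Buying when $S$ first reaches $\bar s$ covers $g$ almost surely. Thus $V(y,1)\ge\Psi(T)$.

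**Step 1.** We prove the lower bound. Let $t_q':=(\log q/(4q))^2$. We buy one share if $S$ reaches $\bar s$ by time $T-t_q'$. Otherwise we buy only when $S$ reaches $\bar s+q^{-1/2}$. This leaves a debt of $e^\varepsilon q^{-1/2}<K$, and we sell the share if the bid falls to that amount.

The strategy is solvent, and it covers $g$ unless this sale occurs. A sale requires $X$ to fall by at least $\frac12\log q-C$ within time $t_q'$ after the purchase. This has probability at most $2\Phi(-(2-o(1))q)\le1-p$. The late purchase itself requires $X$ to rise by $q^{-1/2}/C$ after $T-t_q'$, which has probability $o(q^{-2})$. Hence

$$V(y,p)\ge\Psi(T-t_q')-o(q^{-2}).\tag{3.13}$$

**Step 2.** Fix a strategy in $\mathcal U_{y,p}$. Let $P_t:=\mathbb P[\mathcal N\mid\mathcal F_t]$, which is a continuous martingale. Set $t_q:=(12\log q/(\gamma q))^2$ and fix $t\le T-t_q$.

Start the price system of Proposition 2.2 at time $t$, with $z_t=c$ and $\nu:=q/(2\sqrt{T-t})$. Put $\ell:=\nu(T-t)/2$, so that $\ell\ge3\log q/\gamma$. By (2.10) and (2.12),

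$$\mathbb E^{\mathbb Q}\big[\tilde S_T^{1/2}\mid\mathcal F_t\big]\le Cq^{-3}\tilde S_t^{1/2}.$$

On $\{P_t\le e^{-q^2/4}\}$, Lemma 2.1 (2) gives $\mathbb Q^*[\mathcal N\mid\mathcal F_t]\le e^{-q^2/C}$. The conditional form of the first inequality in (3.5) then yields

$$B_t+(\vartheta_t-1)e^\varepsilon S_t\ge-Cq^{-3}(1+S_t)\quad\text{on }\{P_t\le e^{-q^2/4}\}.\tag{3.14}$$

Define

$$T':=T-2t_q,\qquad\tau:=\inf\{t:P_t\ge\tfrac12e^{-q^2/4}\}\wedge T'.$$

Doob's inequality gives $\mathbb P[\tau<T']\le2e^{-q^2/4}$. Taking limits along rational times, the inequality in (3.14) holds on all of $[0,\tau]$, and also for left limits. For large $q$, the shifted position $(B+q^{-2},\vartheta+q^{-2})$ and its left limits therefore remain, up to $\tau$, in

$$\mathcal O:=\{(S,B,\vartheta):B>(1-\vartheta)e^\varepsilon S\}.$$

**Step 3.** We conclude by verification. On $[0,T']\times\mathcal O$, define

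$$w:=B+\vartheta e^{-\varepsilon}S-2\sinh\varepsilon\,(1-\vartheta)S\,\Pi\Big(T'-t,\frac B{(1-\vartheta)e^\varepsilon S}\Big),$$

where the last term is $0$ if $\vartheta\ge1$. The Gaussian decay of $\Pi$ in $\log x$ makes $w$ smooth. The equation for $\Pi$ gives $w_t+\frac12S^2w_{SS}=0$. For $\vartheta<1$, with $x$ the second argument of $\Pi$,

$$w_B=1-2e^{-\varepsilon}\sinh\varepsilon\;\Pi_x,\qquad w_\vartheta=S\big(e^{-\varepsilon}+2\sinh\varepsilon\,(\Pi-x\Pi_x)\big).$$

By $\Pi_x\le0$ and (3.12),

$$e^{-\varepsilon}Sw_B\le w_\vartheta\le e^\varepsilon Sw_B.$$

These inequalities are immediate for $\vartheta\ge1$. So trading never increases $w$. This includes jumps, because $\mathcal O$ is convex in $(B,\vartheta)$.

Along the shifted position, $w$ is thus a local supermartingale up to $\tau$. Since $\Pi\le1$, it satisfies $w\ge Y-2S\sinh\varepsilon$, and so it is a supermartingale. At time $T'$ we have $w\ge Y$. Finally, $Y$ is the minimum of the two supermartingales $B+\vartheta e^{\pm\varepsilon}S$. Therefore

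$$\mathbb E[Y_T]\le\mathbb E[Y_\tau]\le w(0,s,y+q^{-2},q^{-2})+C\,\mathbb E[S_\tau;\tau<T']\le\Psi(T-2t_q)+Cq^{-2}.\tag{3.15}$$

As $V(y,1)\le V(y,p)$, letting $p\uparrow1$ in (3.15) gives $V(y,1)=\Psi(T)$. The two bounds now follow from (3.13), (3.15) and $\Psi'(T)<0$. $\square$

# A Proof of Proposition 2.2

**Step 1.** We choose the parameters. For $\phi>0$, consider the odd function

$$\psi(z):=\log\frac{\cosh(\nu z+\phi)}{\cosh(\nu z-\phi)}-z,\qquad\psi'(z)=\frac{2\nu\sinh2\phi}{\cosh2\nu z+\cosh2\phi}-1.$$

On $[0,\infty)$ we have $\psi(z)\le2\phi-z$. For $\phi\le\varepsilon$ and large $\nu$, we also have $\psi(\log\nu/\nu)\ge2\phi-2\log\nu/\nu$. The maximum of $\psi$ on $[0,\infty)$ is continuous in $(\nu,\phi)$, and it is strictly increasing in $\phi$ where it is positive. It therefore equals $\varepsilon$ for a unique $\phi$. This $\phi$ is continuous in $\nu$ and satisfies $2\phi=\varepsilon+O(\log\nu/\nu)$.

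Let $c>0$ be the maximizer. Then $\psi$ increases from $-\varepsilon$ to $\varepsilon$ on $[-c,c]$, and

$$\cosh2\nu c+\cosh2\phi=2\nu\sinh2\phi.$$

This gives the expansion of $c$ in (2.8). The relation $\psi'(c)=0$ also shows that $\nu\tanh(\nu c\pm\phi)=k\pm\frac12$, where

$$k:=\frac{\sinh2\nu c}{2\sinh2\phi}=\nu-\frac{\cosh2\phi+e^{-2\nu c}}{2\sinh2\phi}.$$

This gives the expansion of $k$.

**Step 2.** We prove (1) and (2). By (2.2),

$$\mathcal M_t^{\nu,\pm\phi}=\frac{\cosh(\nu z_t\pm\phi)}{\cosh(\nu z_0\pm\phi)}\exp\Big(kU_t\pm\frac{L_t-L_0}2-\frac{\nu^2t}2\Big).\tag{A.1}$$

Hence $\tilde S=Se^{\psi(z)}=\tilde S_0\mathcal M^{\nu,\phi}/\mathcal M^{\nu,-\phi}$ is a $\mathbb Q$-martingale with values in the spread. Since $|z_0|=c$, the fraction in (A.1) is at most $e^a$. This proves (1).

Because $\tilde S=e^{L\pm a}$ on the support of $dL^\pm$, (2.5) gives $d(B+\vartheta\tilde S)=\vartheta\,d\tilde S$ for every solution $F$. This process is bounded up to $\tau_\ell$, so it is a martingale. It is a convex combination of $F^+$ and $F^-$, which gives the first inequality in (2.10). The second is the case $G^\pm\equiv1$ of (c).

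**Step 3.** We prove (3). The product $\cosh(\nu z+\phi)\cosh(\nu z-\phi)$ is largest at $|z|=c$. By (A.1),

$$(\tilde S_t/\tilde S_0)^{1/2}\mathcal M_t^{\nu,-\phi}\le e^{kU_t-\nu^2t/2}.$$

With $\nu':=\sqrt{\nu^2+2\zeta\nu}$, the left-hand side of (2.11) is thus at most

$$\mathbb E^0\big[\exp\big((k+\gamma+\zeta)U_\rho-\nu'^2\rho/2\big)\big].$$

We have $\nu'=\nu+\zeta+O(\zeta^2/\nu)$. By (2.8),

$$\nu'\tanh(\nu'c)\ge\nu'-2\nu'e^{-2\nu'c}=\nu'-r+O(|\zeta|\log\nu/\nu)\ge k+\gamma+\zeta-C\zeta^2/\nu.$$

Since $U_\rho\le\ell$ and $\cosh(\nu'c)\le C\sqrt\nu$, (2.11) follows from (2.3).

Finally, take $\zeta=-\log\nu$, $\ell=(1-\eta)\nu T$ and $\rho=\tau_\ell\wedge T$. The left-hand side of (2.12) is then at most $C\sqrt\nu\exp(CT\log^2\nu-\eta\nu T\log\nu)$, which gives (2.12).

All the expansions above are locally uniform in $\varepsilon$. The conditional statements follow from the same computations, applied to the increments of $X$ after $\tau$. $\square$

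# B Proof of Lemma 3.1

By (c), $(M_u^\pm)^{1/2}e^{\gamma(a)u}$ is a martingale. Using it as a density multiplies the rate at which $\iota$ leaves $\pm1$ by $e^{\mp a}$. Both rates then become $r(a)$. Denote the new expectation by $\mathbb E'$ and put $N_u:=\log M_u^\pm$. Then

$$H_a^\pm(u,x)=\sqrt{Kx}\,e^{-\gamma(a)u}\,\mathbb E'\big[e^{-|\log(x/K)+N_u|/2}\big].\tag{B.1}$$

This gives the upper bound in (1).

Two symmetric chains with rates $r(a)$ and $r(a')$ can be coupled so that they agree on $[0,u]$, except with probability at most $|r(a)-r(a')|u$. When they agree, the two values of $N_u$ differ by at most $2|a-a'|$. As $w\mapsto e^{-|w|/2}$ is bounded and Lipschitz, (2) follows from (B.1).

For the asymptotic equivalent, we use

$$e^{-|w|/2}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{i\xi w}}{\xi^2+1/4}\,d\xi.$$

Let $\iota_0=1$ and $b:=\sqrt{r(a)^2-\xi^2}$. Exponentiating the matrix with rows $(i\xi-r(a),\,r(a))$ and $(r(a),\,-i\xi-r(a))$ gives

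$$\mathbb E'[e^{i\xi N_u}]=e^{-r(a)u}\Big(\cosh bu+\big(i\xi+r(a)e^{-2ia\xi}\big)\frac{\sinh bu}b\Big).$$

For $a$ near $\varepsilon$, its modulus is at most $Ce^{-u/C}$ when $|\xi|\ge r(a)/2$, and at most $Ce^{-u\xi^2/(2r(a))}$ otherwise. At the point $\xi/\sqrt u$, it converges to $e^{-\xi^2/(2r)}$ as $u\to\infty$ and $a\to\varepsilon$. By dominated convergence,

$$\sqrt u\;\mathbb E'\big[e^{-|\log(x/K)+N_u|/2}\big]\to\frac4{2\pi}\sqrt{2\pi r}=\frac2{\sqrt{\pi\sinh\varepsilon}}.$$

With (B.1), this completes the proof. $\square$
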